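# A Centerpoint Theorem for Multivariate Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest integrated halfspace depth that can be guaranteed for a smooth central curve is determined in this paper. Without a smoothness requirement, the classical guarantee for $p$-variate data is $1/(p+1)$. For every order of smoothness $s>0$ and every dimension $d$ of the domain, we construct a curve whose $C^s$ norm is at most a distribution-free multiple of that of the data and whose depth is at least $2^{-p}-\varepsilon$ outside a set of times of measure $\varepsilon$. The multiple is polynomial in $1/\varepsilon$. The constant $2^{-p}$ is optimal. For any modulus of continuity, there is a process with smooth paths and absolutely continuous marginals for which no curve with that modulus has integrated depth above $2^{-p}+\varepsilon$. The exceptional times cannot be removed when $s>1$, which separates integrated from extremal depth. Finally, a smooth central curve is estimated from $N$ irregularly observed curves, with as little as one observation each and without reconstruction, to the optimal precision $N^{-s/d}$.

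## 1 Introduction

A main use of depth in functional data analysis is to extract a central curve, such as the median of a functional boxplot (Sun and Genton 2011) or a representative cyclone track. For vectors in $\mathbb R^p$, this use rests on the centerpoint theorem: every distribution has a point of halfspace depth at least $1/(p+1)$ (Rado 1946, Donoho and Gasko 1992). The statement fails in infinite dimensions, where halfspace depth can degenerate (Dutta et al. 2011). Multivariate functional depths are therefore usually built from pointwise depths, either by integration (Fraiman and Muniz 2001, Claeskens et al. 2014) or by giving priority to the least central times (Narisetty and Nair 2016). Qu et al. (2022) developed both frameworks for irregularly observed multivariate curves.

Three types of central curves are common. The first is the deepest sample curve. It is as smooth as the data, but for $p\ge2$ it can lie on the boundary of the data cloud at all times. The second is the mean curve, which is also smooth but can have arbitrarily small depth. The third is the pointwise halfspace median. Theorem 2 of Qu et al. (2022) shows, under regularity conditions, that it maximizes both of their depths and is continuous. That theorem gives no control of its velocity or acceleration, and already for $p=1$ the median of smooth curves has corners.

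This leaves a basic question: how deep can a curve be if it must be about as smooth as the data? The aim of this paper is to answer it for integrated depth. The answer is $2^{-p}$, whatever the order of smoothness and the dimension of the domain. Thus any control of continuity lowers the guarantee from $1/(p+1)$ to $2^{-p}$, and all higher derivatives can then be controlled at no further cost in depth.

The closest earlier results are the finiteness principles for Lipschitz selection (Shvartsman 2002, Fefferman and Shvartsman 2018) and smooth selection (Fefferman et al. 2016, Jiang et al. 2020). They produce curves that satisfy convex constraints at all times, and for $s\le1$ they yield the existence half of our result (Remark 1). Proposition 1 shows that no such argument can reach $2^{-p}$ when $s>1$. Their optimality examples constrain a curve at finitely many times only, so they do not bound its integrated depth. For a fixed point set, $2^{-p}$ is the depth of the center of Yao and Yao (1985) and of the halving construction of Mulzer and Werner (2013), which we adapt. For moving points, Agarwal et al. (2005) study combinatorial changes of approximate centerpoints, and Durocher and Kirkpatrick (2009) study bounded-velocity approximations of the spatial median. To our knowledge, both the existence result for $s>1$ and the matching bound on integrated depth are new.

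Section 2 states the population, finite sample and estimation results. Section 3 discusses their consequences and limits. All proofs are given in the Supplementary Material that follows it.

## 2 Definitions and Properties of Smooth Central Curves

### 2.1 Notation

Let $\mathcal T=[0,1]^d$, and let $Y$ be a process on $\mathcal T$ with continuous paths in $\mathbb R^p$. Write $P$ for its law and $F_t$ for the law of $Y(t)$. We speak of times and curves for every $d$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

Fix $s>0$ and put $m=\lceil s\rceil-1$. The Hölder norm is
$$
\|f\|_s=\max\Big\{\max_{|\alpha|\le m}\sup_t|\partial^\alpha f(t)|,\ \max_{|\alpha|=m}\sup_{t\ne t'}\frac{|\partial^\alpha f(t)-\partial^\alpha f(t')|}{|t-t'|^{s-m}}\Big\}.
$$
For example, $s=1$ bounds the velocity and $s=2$ also bounds the acceleration.

**Condition (A).** The time density $g$ is a bounded probability density on $\mathcal T$.

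The halfspace depth and the multivariate functional integrated depth are
$$
D(x;F)=\inf_{|u|=1}F\{y:u^\top(y-x)\ge0\},\qquad
MFID(\theta;P)=\int_{\mathcal T}D(\theta(t);F_t)\,g(t)\,dt .
$$
This is the local version in Qu et al. (2022). We do not assume that the standardized marginals share one law. By Fatou's lemma, $(t,x)\mapsto D(x;F_t)$ is upper semicontinuous, so the integral is well defined.

Unless stated otherwise, $c$, $C$ and $\kappa$ are positive constants that depend only on $(p,d,s)$ and may change from line to line.

### 2.2 Population Results

The first theorem places no assumption on the marginals, and it allows some of the paths to be arbitrarily rough.

**Theorem 1** (Smooth centerpoint). *Let $P$ be any law as above, let $L>0$, and put $\pi_L=P(\|Y\|_s\le L)$. For every $\varepsilon\in(0,1)$ there is a curve $\theta$ such that*
$$
\|\theta\|_s\le C\varepsilon^{-\kappa}L
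\qquad\text{and}\qquad
\big|\{t\in\mathcal T: D(\theta(t);F_t)<\pi_L2^{-p}-\varepsilon\}\big|\le\varepsilon .
$$

The curve does not depend on $g$. It satisfies $MFID(\theta;P)\ge\pi_L2^{-p}-(1+\|g\|_\infty)\varepsilon$ for every density in Condition (A).

The second theorem shows that $2^{-p}$ cannot be improved, even on average over time and even if far less than smoothness is required. A modulus of continuity is a nondecreasing function $\omega$ with $\omega(0+)=0$.

**Theorem 2** (Optimality). *Assume Condition (A). Let $\varepsilon>0$ and let $\omega$ be a modulus of continuity. There is a law $P$ whose paths are infinitely differentiable with $\|Y\|_s\le1$, and whose marginals $F_t$ are all absolutely continuous, such that*
$$
MFID(\theta;P)\le2^{-p}+\varepsilon
$$
*for every curve $\theta$ satisfying $|\theta(t)-\theta(t')|\le\omega(|t-t'|)$ on $\mathcal T$.*

A ball in the norm $\|\cdot\|_s$ has a common modulus of continuity. The two theorems therefore give the following statement.

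**Corollary 1.** *Under Condition (A), for every $\Lambda\ge1$,*
$$
2^{-p}-C(1+\|g\|_\infty)\Lambda^{-1/\kappa}\ \le\ \inf_{P:\,\|Y\|_s\le1\ \mathrm{a.s.}}\ \ \sup_{\|\theta\|_s\le\Lambda}MFID(\theta;P)\ \le\ 2^{-p}.
$$

Theorem 2 also limits what can be said about the pointwise median, whose depth is at least $1/(p+1)$. Under the law in that theorem, a curve with modulus $\omega$ reaches this depth only on a set of $g$-mass at most $(p+1)(2^{-p}+\varepsilon)$. This is about $3/4$ for $p=2$, $1/2$ for $p=3$ and $0.011$ for $p=10$. Hence, for $p\ge2$, the smoothness of the data provides no modulus of continuity for the median.

Extremal depth first compares the smallest pointwise depths of two curves, so it does not ignore exceptional times. For $s>1$ such times are unavoidable.

**Proposition 1** (Worst time). *Let $k=\lceil s\rceil$ and $\Lambda>0$. There is a law $P$ whose paths are infinitely differentiable with $\|Y\|_s\le1$, such that every $\theta$ with $\|\theta\|_s\le\Lambda$ satisfies $\inf_tD(\theta(t);F_t)\le(k+1)^{-p}$.*

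For planar tracks with controlled acceleration, for instance, depth close to $1/4$ can be guaranteed at almost all times, but no more than $1/9$ at all times.

**Remark 1.** For $s\le1$ and $\pi_L=1$, depth $2^{-p}$ is attainable at all times. Consider the pairs $(t,H)$ with $H$ a closed halfspace and $F_t(H)>1-2^{-p}$. Give them the pseudometric $|t-t'|^s$ and the constraint sets $H\cap\{|x|\le L\}$. By a union bound, any $2^p$ of these constraints are met by some path. Theorem 1.2 of Fefferman and Shvartsman (2018) says that compact convex constraints in $\mathbb R^p$, any $2^p$ of which admit an $L$-Lipschitz selection, admit a common $CL$-Lipschitz selection. That selection has depth at least $2^{-p}$ everywhere. The remark is not used below.

### 2.3 Finite Sample Results

Theorem 1 is derived from a deterministic statement, which is a smooth version of an approximate Tverberg theorem.

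**Theorem 3** (Smooth Tverberg point). *Let $n=2^p\ell$ with $\ell$ a positive integer, and let $f_1,\dots,f_n:\mathcal T\to\mathbb R^p$ satisfy $\|f_a\|_s\le L$. For every $\varepsilon\in(0,1)$ there is a curve $\theta$ with $\|\theta\|_s\le C(n/\varepsilon)^\kappa L$ and the following property. For every $t$ outside a set of measure at most $\varepsilon$, the points $f_1(t),\dots,f_n(t)$ can be split into $\ell$ groups whose convex hulls all contain $\theta(t)$.*

A closed halfspace containing $\theta(t)$ contains a point of each group, so the sample depth of $\theta(t)$ is at least $2^{-p}$.

The construction sorts the curves along a direction, pairs low curves with high ones, and intersects the resulting segments with a median hyperplane. This halves the number of curves and removes one dimension. Sorting and intersecting are not smooth operations. However, at most times, two smooth curves at distance $\rho^s$ change their relative position only over a time of order $\rho$. This is exactly the scaling needed to preserve the $C^s$ norm.

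### 2.4 Estimation from Irregularly Observed Curves

**Condition (B).** The curves $Y_1,\dots,Y_N$ are independent with law $P$, and $\|Y\|_s\le L$ almost surely. Curve $i$ is observed at $T_i\ge1$ times $t_{i,1},\dots,t_{i,T_i}$, each with density $g$. The counts $T_i$ are fixed. The time vectors are independent of one another and of the curves.

A depth region may be a single point, which cannot be hit exactly from sparse data. We therefore allow a tolerance $\delta$ and put
$$
D_\delta(x;F)=\inf_{|u|=1}F\{y:u^\top(y-x)\ge-\delta\}.
$$
Let $MFID_\delta$ be the corresponding integrated depth. If all one-dimensional projections of the $F_t$ have densities bounded by $B$, then $MFID\ge MFID_\delta-B\delta$.

The estimator pools residuals over all times, as global depths do, and tests them against time-varying directions. It combines the ideas of regression depth (Rousseeuw and Hubert 1999) and of selection from a net (Yatracos 1985).

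**Definition 1** (Smooth depth median). Fix $\delta>0$, $\Lambda\ge1$ and an integer $n$. Let $\mathcal N$ be a smallest $\delta$-net, in the supremum norm, of $\{f:\|f\|_s\le\Lambda L\}$, taken inside this ball. For each $(\theta,f_1,\dots,f_n)\in\mathcal N^{n+1}$, choose a measurable field of unit vectors $u(t)$ that minimizes
$$
\#\{a:u(t)^\top(f_a(t)-\theta(t))\ge-2\delta\}
$$
at every $t$. Let $\mathcal U$ be the finite set of these fields. The estimator $\widehat\theta$ maximizes $\min_{u\in\mathcal U}\widehat\Psi(\theta,u)$ over $\theta\in\mathcal N$, where
$$
\widehat\Psi(\theta,u)=\frac1N\sum_{i=1}^N\frac1{T_i}\sum_{j=1}^{T_i}\mathbf 1\big\{u(t_{i,j})^\top\big(Y_i(t_{i,j})-\theta(t_{i,j})\big)\ge-\delta\big\}.
$$

**Theorem 4.** *Assume Conditions (A) and (B), and let $\varepsilon\in(0,1)$. There are positive constants $\Lambda,n,C_1,c_1$, depending only on $(p,d,s,\varepsilon,\|g\|_\infty)$, such that the following hold.*

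1. *Take $\delta=C_1LN^{-s/d}$. Then $\|\widehat\theta\|_s\le\Lambda L$, and with probability at least $1-2e^{-N\varepsilon^2/25}$,*
$$MFID_{3\delta}(\widehat\theta;P)\ge2^{-p}-\varepsilon .$$

2. *If all $T_i=1$ and $\delta\le c_1LN^{-s/d}$, then for every estimator $\widetilde\theta$ there is a law $P$ in Condition (B) with $\mathrm E\,MFID_\delta(\widetilde\theta;P)\le\varepsilon$.*

Replacing a fraction $\gamma$ of the observed curves by arbitrary data changes $\widehat\Psi$ by at most $\gamma$. The depth guarantee in part 1 then drops by at most $2\gamma$, and the smoothness bound is unaffected.

## 3 Discussion

We identified $2^{-p}$ as the centerpoint constant for integrated halfspace depth under smoothness control. For univariate curves it equals $1/2$, so smoothness costs no depth on average. For planar curves the guarantee falls from $1/3$ to $1/4$, and the gap grows exponentially with $p$. For $s>1$, the guarantee at the worst time, which drives extremal depth, is strictly smaller still.

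These are distribution-free statements. Particular models allow more: if $Y$ is centrally symmetric about a curve, that curve is as smooth as the paths and has depth at least $1/2$.

Several matters are not treated here. We have not optimized the exponent $\kappa$, and Proposition 1 gives only an upper bound for the worst time. The estimator in Definition 1 establishes attainability but is not a practical algorithm, and Condition (B) excludes measurement error. A computable version for noisy data is a natural next step.

## SUPPLEMENTARY MATERIAL

### S.1 Tools

We use four standard results.

**(T1) Whitney extension** (Stein 1970, Chapter VI, Theorem 4). Let $G\subset\mathbb R^d$ be closed. Let $J_t$, $t\in G$, be polynomials of degree at most $m$, with values in $\mathbb R^q$ for some $q\le p$. Suppose that
$$
|\partial^\alpha J_t(t)|\le A,\qquad|\partial^\alpha(J_t-J_{t'})(t)|\le A|t-t'|^{s-|\alpha|}
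$$
for all $t,t'\in G$ and $|\alpha|\le m$. Then some $f$ on $\mathbb R^d$ with $\|f\|_s\le CA$ has Taylor polynomial $J_t$ at every $t\in G$. In particular, curves on $\mathcal T$ extend to $\mathbb R^d$ with comparable norm.

**(T2) Sublevel sets** (Carbery et al. 1999). If $j\ge1$ and $|\phi^{(j)}|\ge1$ on an interval, then the part of that interval where $|\phi|\le\delta$ has length at most $C_j\delta^{1/j}$.

**(T3) Halfspaces** (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). If $\widehat F$ is the empirical law of $n$ independent draws from $F$ on $\mathbb R^p$, then $\mathrm E\sup_H|\widehat F(H)-F(H)|\le Cn^{-1/2}$. The supremum is over closed halfspaces.

**(T4) Entropy** (van der Vaart and Wellner 1996, Theorem 2.7.1). The ball $\{\|f\|_s\le A\}$ on $\mathcal T$ contains a $\delta$-net in the supremum norm whose log-cardinality is at most $C(A/\delta)^{d/s}$.

### S.2 Two Lemmas

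For $f:\mathbb R^d\to\mathbb R^q$ with $q\le p$, define the local scale
$$
r_f(t)=\max_{|\alpha|\le m}|\partial^\alpha f(t)|^{1/(s-|\alpha|)} .
$$
Scales of this kind go back to Fefferman and Phong (1978). The first lemma is in the spirit of the higher order Glaeser inequalities of Ghisi and Gobbino (2013).

**Lemma 1.** *If $\|f\|_s\le2$ and $0<\delta\le1$, then*
$$
\big|\{t\in\mathcal T:|f(t)|<\delta\,r_f(t)^s\}\big|\le C\delta^{1/s}.
$$

*Proof.* Call the set $B$. Note that $r_f\le C$ everywhere and $r_f>0$ on $B$.

Fix $t\in B$, write $r=r_f(t)$, and put $\tilde f(u)=r^{-s}f(t+ru)$. All derivatives of $\tilde f$ at $0$ of order at most $m$ have norm at most $1$, and one of them has norm $1$. The derivatives of order $m$ have Hölder constant at most $2$. Hence $\|\tilde f\|_s\le C$ on the unit ball, and there $r_f(t+ru)=r\,r_{\tilde f}(u)\le Cr$. So $t+ru\in B$ with $|u|\le1$ implies $|\tilde f(u)|\le C\delta$.

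Partial derivatives of order $j$ are linear combinations of directional derivatives of order $j$. By continuity, there are therefore a coordinate $\phi$ of $\tilde f$, a unit vector $b$ and an order $j\le m$ with $|(b\cdot\nabla)^j\phi|\ge c$ on $\{|u|\le c\}$.

If $j\ge1$, apply (T2) on the lines parallel to $b$. It shows that $B$ occupies a fraction at most $C\delta^{1/j}\le C\delta^{1/s}$ of the ball with center $t$ and radius $cr$. If $j=0$, this fraction is zero unless $\delta\ge c/C$, so the same bound holds.

By Vitali's covering lemma, $B$ is covered by countably many such balls whose concentric fifths are disjoint. The fifths lie in a fixed bounded set, so the total volume of the balls is at most $C$. Summing the bounds completes the proof. $\square$

**Lemma 2** (Smooth halving). *Let $n$ be even, $1\le q\le p$ and $\eta\in(0,1)$. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R^q$ satisfy $\|f_a\|_s\le1$. There are a unit vector $e$, a closed set $G\subset\mathcal T$ with $|\mathcal T\setminus G|\le\eta$, a real function $x$, and functions $z_1,\dots,z_{n/2}$ with values in $e^\perp$, such that:*

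1. *$x$ and all $z_j$ have $C^s$ norm at most $C(n/\eta)^\kappa$;*
2. *for each $t\in G$, the points $f_a(t)$ can be split into $n/2$ pairs so that $x(t)e+z_j(t)$ lies on the segment joining the $j$th pair.*

*Proof.* **Step 1: a good direction.** Put $v_{ab}=f_a-f_b$ and $r_{ab}=r_{v_{ab}}$. For a unit vector $e$, define the closed set
$$
G=\{t\in\mathcal T:\ |e^\top v_{ab}(t)|\ge\delta\,r_{ab}(t)^s\ \text{ for all }a,b\}.\tag{1}
$$
The inequality can fail only if $|v_{ab}|<\sqrt\delta\,r_{ab}^s$ or $|e^\top v_{ab}|<\sqrt\delta\,|v_{ab}|$. Lemma 1 controls the first event. If $e$ is uniform on the sphere, the second has probability at most $C\sqrt\delta$ at each $t$. Hence some $e$ satisfies
$$
|\mathcal T\setminus G|\le Cn^2\big(\delta^{1/(2s)}+\delta^{1/2}\big).
$$
This is at most $\eta$ for $\delta=(c\eta/n^2)^{2\max(s,1)}$. Below, $K$ denotes quantities of the form $C\delta^{-\kappa}$, which may change from line to line.

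**Step 2: sorting.** At each $t\in G$, order the labels by increasing $e^\top f_a(t)$, breaking ties by label. Let $a_j(t)$ be the $j$th label. Fix distinct $t,t'\in G$ and put $h=|t-t'|$. Say that two labels *swap* if their order differs at $t$ and $t'$.

Suppose that $a$ and $b$ swap. Write $\phi=e^\top v_{ab}$ and $r=r_{ab}(t)$. Since $\phi(t)\phi(t')\le0$, (1) and Taylor's theorem give
$$
\delta r^s\le|\phi(t)|\le|\phi(t')-\phi(t)|\le C\sum_{i=1}^mr^{s-i}h^i+Ch^s .
$$
If $h<r$, the right side is at most $Cr^s(h/r)^{\min(s,1)}$. So in all cases $r\le Kh$, and therefore
$$
|\partial^\alpha v_{ab}(t)|\le Kh^{s-|\alpha|},\qquad|\alpha|\le m.\tag{2}
$$

Now let $a=a_j(t)$ and $b=a_j(t')$ be distinct. We claim that either they swap or some third label swaps with both. Suppose that they do not swap. By the symmetry between $t$ and $t'$, we may assume that $a$ precedes $b$ at both times. Only $j-1$ labels precede $b$ at $t'$, so some label $a'$ among the first $j$ at $t$ does not precede $b$ at $t'$. This label is neither $a$ nor $b$. The order is thus $a',a,b$ at $t$ and $a,b,a'$ at $t'$, which proves the claim. By the triangle inequality, (2) holds for $a=a_j(t)$ and $b=a_j(t')$ in every case.

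Let $J_t$ be the Taylor polynomial of degree $m$ of $f_{a_j(t)}$ at $t$. By (2) and Taylor's theorem for $f_b$,
$$
|\partial^\alpha(J_t-J_{t'})(t)|\le|\partial^\alpha v_{ab}(t)|+|\partial^\alpha(f_b-J_{t'})(t)|\le Kh^{s-|\alpha|}.
$$
By (T1), there is a function $f_{(j)}$ with $\|f_{(j)}\|_s\le K$ that has the same Taylor polynomial as $f_{a_j(t)}$ at each $t\in G$.

**Step 3: intersecting.** Put $x=e^\top f_{(n/2)}$. Fix $j\le n/2$ and set
$$
v=f_{(n+1-j)}-f_{(j)},\qquad w=e^\top(f_{(n/2)}-f_{(j)}).
$$
On $G$ we have $0\le w\le e^\top v\le2$. Define $\rho=(e^\top v)^{1/s}$ there. At $t\in G$, both differences have the Taylor polynomial of some $v_{ab}$. So (1) gives
$$
|\partial^\alpha v(t)|+|\partial^\alpha w(t)|\le K\rho(t)^{s-|\alpha|},\qquad|\alpha|\le m.\tag{3}
$$

Suppose that $\rho=\rho(t)>0$. By (3), the function $u\mapsto\rho^{-s}(v,w)(t+\rho u)$ has $C^s$ norm at most $K$ on the unit ball. Also $\rho^{-s}e^\top v(t)=1$. Hence, for a fixed $K_1$ of the form $C\delta^{-\kappa}$, we have $e^\top v\ge\rho^s/2$ on the ball with center $t$ and radius $\rho/K_1$. On this ball,
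$$
y=\frac{w\,v}{e^\top v}
$$
is well defined. By the product and quotient rules in the rescaled variable, $|\partial^\alpha y|\le K\rho^{s-|\alpha|}$ there, and the derivatives of order $m$ have Hölder constant at most $K$.

Let $J_t$ now be the Taylor polynomial of $y$ at $t$ if $\rho(t)>0$, and let $J_t=0$ if $\rho(t)=0$. Then $|\partial^\alpha J_t(t)|\le K\rho(t)^{s-|\alpha|}\le K$. We check the second condition in (T1) for $h=|t-t'|>0$.

- If $h\le\max\{\rho(t),\rho(t')\}/K_1$, both points lie in one of the balls above, and Taylor's theorem applies.
- Otherwise $\rho(t),\rho(t')\le K_1h$. Then $\partial^\alpha J_t(t)$ and $\partial^\alpha J_{t'}(t)$ are each bounded by $Kh^{s-|\alpha|}$.

So (T1) gives $y_j$ with $\|y_j\|_s\le K$ and $y_j(t)=J_t(t)$ on $G$.

For $t\in G$, the point $f_{(j)}(t)+y_j(t)$ lies on the segment from $f_{(j)}(t)$ to $f_{(n+1-j)}(t)$, and its $e$-coordinate is $x(t)$. This also holds when $\rho(t)=0$, because then $w(t)=0$. Take $z_j$ to be the orthogonal projection of $f_{(j)}+y_j$ onto $e^\perp$. $\square$

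### S.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* We use induction on $p$. For $p=0$, all points coincide and singletons serve as groups.

For $p\ge1$, extend the curves to $\mathbb R^d$, rescale them to have norm at most $1$, and apply Lemma 2 with $\eta=\varepsilon/2$. Apply the induction hypothesis, with $\varepsilon/2$, to the $2^{p-1}\ell$ curves $z_j$ in $e^\perp$. It gives a curve $\theta'$. Put $\theta=xe+\theta'$ and undo the rescaling. The two polynomial norm bounds multiply, so $\|\theta\|_s\le C(n/\varepsilon)^\kappa L$.

Outside a set of measure $\varepsilon$, the points $x(t)e+z_j(t)$ fall into $\ell$ groups whose convex hulls contain $\theta(t)$. Replace each of these points by its pair from Lemma 2. This gives the required partition. $\square$

*Proof of Theorem 1.* We may assume that $\pi_L>0$. Let $F_t^L$ be the law of $Y(t)$ given $\|Y\|_s\le L$. Draw $n$ independent paths from this conditional law, and let $\widehat F_t$ be their empirical law at time $t$. Put
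$$
\Delta(t)=\sup_H|\widehat F_t(H)-F_t^L(H)|.
$$
By (T3), we can choose a multiple $n\le C\varepsilon^{-4}$ of $2^p$ with $\mathrm E\int\Delta\le\varepsilon^2/2$. Fix a realization with $\int\Delta\le\varepsilon^2/2$. Then $\Delta\le\varepsilon$ outside a set of measure $\varepsilon/2$.

Apply Theorem 3 to these paths, with $\varepsilon/2$. The resulting curve has norm at most $C\varepsilon^{-\kappa}L$. Outside a set of measure $\varepsilon$, it satisfies $D(\theta(t);F_t^L)\ge2^{-p}-\varepsilon$. Since $F_t\ge\pi_LF_t^L$, the theorem follows. $\square$

### S.4 Proof of Theorem 2

We first build $2^p$ distributions, indexed by bits, such that a deep point must know the bits. We then let the $i$th bit oscillate too fast for the first $i$ coordinates of $\theta$ to follow. The halfspace in Step 1 is modeled on the sectors of tropical convexity (Develin and Sturmfels 2004).

**Step 1: the distributions.** Fix $M$ with $(1/2+2/M)^p\le2^{-p}+\varepsilon/3$. Let $\xi_1,\dots,\xi_p$ be independent and uniform on $[0,M]$. Define $R_p,\dots,R_1$, in this order, by
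$$
R_i=4p\prod_{l>i}R_l^M .
$$
For $\sigma\in[0,1]^p$, put
$$
X_i(\sigma)=R_i^{\xi_i}\prod_{l<i}R_l^{\sigma_l\xi_l},\qquad i=1,\dots,p .
$$
The vector of logarithms is an invertible linear function of $\xi$. So the law $F^\sigma$ of $X(\sigma)$ is absolutely continuous.

Now let $\sigma\in\{0,1\}^p$. Set $X_0=1$ and $j_0=0$. Let $j_i=i$ if $\sigma_i=1$, and $j_i=j_{i-1}$ otherwise. Then $X_i=R_i^{\xi_i}X_{j_{i-1}}\ge X_{j_{i-1}}$.

Suppose that $D(x;F^\sigma)>0$, and set $x_0=1$. Then $x$ satisfies the same affine inequalities $x_i\ge x_{j_{i-1}}$. Thus all $x_i\ge1$, and
$$
\tau_i:=\frac{\log(x_i/x_{j_{i-1}})}{\log R_i}\ge0 .
$$
We claim that
$$
D(x;F^\sigma)\le\prod_{i:\,\sigma_i=1}\Pr(\xi_i\ge\tau_i-1)\prod_{i:\,\sigma_i=0}\Pr(\xi_i\le\tau_i+1).\tag{4}
$$

Put $Z_l=X_l/x_l>0$, so that $Z_i/Z_{j_{i-1}}=R_i^{\xi_i-\tau_i}$. The event
$$
\sum_{l=0}^pZ_l\le(p+1)Z_{j_p}
$$
says that $X$ lies in a closed halfspace with $x$ on its boundary. For each $i$ we have
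$$
\frac{Z_{j_p}}{Z_{j_i}}=\prod_{l>i}R_l^{\sigma_l(\xi_l-\tau_l)}\le\prod_{l>i}R_l^M .
$$
On the event, therefore, $Z_l\le R_iZ_{j_i}$ for all $l$ and $i$. If $\sigma_i=1$, take $l=j_{i-1}$ to obtain $\xi_i\ge\tau_i-1$. If $\sigma_i=0$, take $l=i$ to obtain $\xi_i\le\tau_i+1$. Independence gives (4).

**Step 2: the process.** Choose a power of two $\nu_0$ such that the average $\bar g$ of $g$ over dyadic cubes of side $1/\nu_0$ satisfies $\int|g-\bar g|\le\varepsilon/3$. Let $\bar\psi$ be the 1-periodic function equal to $0$ on $[0,1/2)$ and to $1$ on $[1/2,1)$. Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, and equal to $\bar\psi$ except on a fraction at most $\varepsilon/(3p\|g\|_\infty)$ of each period.

For frequencies $\nu_i$ to be chosen, put $\sigma_i(t)=\psi(\nu_it_1)$ and $\bar\sigma_i(t)=\bar\psi(\nu_it_1)$, where $t_1$ is the first coordinate of $t$. Define
$$
Y^{(i)}(t)=\lambda_iX_i(\sigma(t)).
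$$
This component involves only $\nu_1,\dots,\nu_{i-1}$. We can therefore make the following choices successively for $i=1,\dots,p$.

1. Take $\lambda_i>0$ so small that $\|Y^{(i)}\|_s\le1/p$ for all $\xi$.
2. Take a power of two $\nu_i\ge2\nu_{i-1}$ so large that $\omega(1/\nu_i)\le\min_{l\le i}\lambda_l$.

The paths are infinitely differentiable, $\|Y\|_s\le1$, and every marginal is absolutely continuous.

**Step 3: averaging.** Let $\theta$ have modulus $\omega$, and put $x_l(t)=\theta^{(l)}(t)/\lambda_l$. By affine invariance, $D(\theta(t);F_t)=D(x(t);F^{\sigma(t)})$. Let $E$ be the set of times at which $\sigma(t)=\bar\sigma(t)$ and this depth is positive.

Fix $t_2,\dots,t_d$. Call an interval $[a/\nu_i,(a+1)/\nu_i)$ of values of $t_1$, with $a$ an integer, an $i$-cell. On an $i$-cell, the bits $\bar\sigma_1,\dots,\bar\sigma_{i-1}$ are constant, and hence so is the index $j_{i-1}$ that they define. Each $x_l$ with $l\le i$ varies by at most $1$ on the cell and is at least $1$ on $E$. Between two points of $E$ in the cell, the ratio $x_i/x_{j_{i-1}}$ thus changes by a factor of at most $4\le R_i$. So $\tau_i$ changes by at most $1$.

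On each $i$-cell, let $\bar\tau_i$ be one of the values that $\tau_i$ takes on $E$, or $0$ if the cell misses $E$. Define
$$
q_i(t)=\begin{cases}\Pr(\xi_i\ge\bar\tau_i-2),&\bar\sigma_i(t)=1,\\ \Pr(\xi_i\le\bar\tau_i+2),&\bar\sigma_i(t)=0.\end{cases}
$$
By (4), $D(\theta(t);F_t)\le\prod_iq_i(t)$ on $E$.

The two probabilities in $q_i$ sum to at most $1+4/M$. So the mean of $q_i$ over each $i$-cell is at most $1/2+2/M$. The functions $\bar g,q_1,\dots,q_{i-1}$ are constant on $i$-cells. Average successively over $p$-cells, $(p-1)$-cells, and so on, and then integrate over $t_2,\dots,t_d$. This gives
$$
\int_ED(\theta(t);F_t)\,\bar g(t)\,dt\le(1/2+2/M)^p\le2^{-p}+\varepsilon/3 .
$$
The set where $\sigma\ne\bar\sigma$ has $\bar g$-mass at most $\varepsilon/3$. Replacing $\bar g$ by $g$ costs at most another $\varepsilon/3$. $\square$

### S.5 Proof of Proposition 1

It suffices to treat $d=1$, by using curves that depend only on $t_1$. The construction uses nested, nearly parallel hyperplanes, as do the optimality examples for Lipschitz selection (Shvartsman 2002).

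By induction on $p$, we find $(k+1)^p$ distinct times $t_a\in(0,1)$, affine functions $\ell_a$ on $\mathbb R^p$, smooth curves $f_a$ with $\|f_a\|_s<1$, and $\delta>0$, such that
$$
\ell_a(f_b(t_a))=0\ \ (b\ne a),\qquad\max_a|\ell_a(\theta(t_a))|\ge\delta\ \ \text{whenever }\|\theta\|_s\le\Lambda.\tag{5}
$$
For $p=0$, take one time and $\ell\equiv1$.

To add a coordinate $y$, fix $\gamma\in(k-1,s)$ and a small $h>0$. For $j=0,\dots,k$, use the times $t_a+jh$ and the functions
$$
\ell_{a,0}(x,y)=y-h^\gamma\ell_a(x),\qquad\ell_{a,j}(x,y)=y\quad(j\ge1).
$$
Let $\chi_a$ be a fixed smooth function equal to $1$ near $t_a$ and to $0$ near the other $t_b$. Put $f_{a,j}=(f_a,y_{a,j})$, where $y_{a,0}=0$ and
$$
y_{a,j}(t)=h^\gamma\,\ell_a(f_a(t_a))\,\chi_a(t)\prod_{1\le i\le k,\ i\ne j}\Big(1-\frac{t-t_a}{ih}\Big),\qquad j\ge1 .
$$
The first part of (5) holds by substitution. Also $\|y_{a,j}\|_s=O(h^{\gamma-k+1})\to0$, so the norms stay below $1$.

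Suppose that $\theta=(x,y)$ has norm at most $\Lambda$, and that all the new affine functions are smaller than $h^s$ in absolute value at their times. The $k$th difference of $y$ with step $h$ is $O(h^s)$, so $y(t_a)=O(h^s)$. Hence $\ell_a(x(t_a))=O(h^{s-\gamma})$ for all $a$, uniformly in $\theta$. For small $h$ this contradicts (5) for $x$. The induction is complete, with $h^s$ as the new $\delta$.

Let $P$ be uniform on the curves $f_a$. By (5), each admissible $\theta$ lies, at some time $t_a$, off a hyperplane that contains all but at most one of the data points. Its depth there is at most $(k+1)^{-p}$. $\square$

### S.6 Proof of Theorem 4

**Part 1.** The fields in Definition 1 exist. The count is integer valued and upper semicontinuous in $u$, so its minimizers form an open set. We may take the first minimizer in a fixed dense sequence of unit vectors.

Put $\eta=\varepsilon/5$. By Theorem 1, choose $\Lambda$ so that some $\theta^*$ with $\|\theta^*\|_s\le\Lambda L$ has $MFID(\theta^*;P)\ge2^{-p}-\eta$. By (T3), choose $n$ so that there are paths $y_1,\dots,y_n$ of norm at most $L$ whose empirical laws $\widehat F_t$ satisfy
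$$
\int\Delta g\le\eta,\qquad\Delta(t)=\sup_H|\widehat F_t(H)-F_t(H)|.
$$
Neither $\Lambda$ nor $n$ depends on $P$. By (T4), choose $C_1$ so that $(n+2)\log\#\mathcal N\le N\eta^2$.

Let
$$
\Psi(\theta,u)=\mathrm E\,\widehat\Psi(\theta,u)=\int F_t\{y:u(t)^\top(y-\theta(t))\ge-\delta\}\,g(t)\,dt .
$$
There are at most $(\#\mathcal N)^{n+2}$ pairs $(\theta,u)$. By Hoeffding's inequality, $|\widehat\Psi-\Psi|\le\eta$ for all of them, with probability at least $1-2e^{-N\eta^2}$. We work on this event.

Some $\theta\in\mathcal N$ is within $\delta$ of $\theta^*$, and it satisfies $\Psi(\theta,u)\ge MFID(\theta^*;P)$ for every $u$. Hence
$$
\min_{u\in\mathcal U}\Psi(\widehat\theta,u)\ge2^{-p}-3\eta.\tag{6}
$$

Choose $f_a\in\mathcal N$ within $\delta$ of $y_a$. Let $u\in\mathcal U$ be the field attached to $(\widehat\theta,f_1,\dots,f_n)$. At each $t$,
$$
\begin{aligned}
F_t\{y:u^\top(y-\widehat\theta)\ge-\delta\}
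&\le n^{-1}\#\{a:u^\top(f_a-\widehat\theta)\ge-2\delta\}+\Delta\\
&=\min_{|b|=1}n^{-1}\#\{a:b^\top(f_a-\widehat\theta)\ge-2\delta\}+\Delta\\
&\le D_{3\delta}(\widehat\theta(t);\widehat F_t)+\Delta\\
&\le D_{3\delta}(\widehat\theta(t);F_t)+2\Delta .
\end{aligned}
$$
Integrating against $g$ and using (6) gives $MFID_{3\delta}(\widehat\theta;P)\ge2^{-p}-5\eta$.

**Part 2.** Split $\mathcal T$ into $J^d$ equal cubes, where $J=\lceil(3N\|g\|_\infty/\varepsilon)^{1/d}\rceil$. Let $\phi$ be a smooth function that is positive inside the unit cube and zero outside it. Let $P$ be the point mass at the curve $f$ with first coordinate
$$
cLJ^{-s}\sum_j\zeta_j\,\phi(Jt-j)
$$
and all other coordinates zero. Here $j$ ranges over $\{0,\dots,J-1\}^d$, and the $\zeta_j$ are independent and uniform on $[-1,1]$. For small $c$ we have $\|f\|_s\le L$. Moreover $D_\delta(x;F_t)=\mathbf 1\{|x-f(t)|\le\delta\}$.

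The cubes that contain an observation have $g$-mass at most $\varepsilon/3$. For small $\phi_0>0$, depending on $\varepsilon$ and $\|g\|_\infty$, the times at which the local bump $\phi(Jt-j)$ is below $\phi_0$ also have $g$-mass at most $\varepsilon/3$.

At any other time, the relevant $\zeta_j$ remains uniform given the data. The conditional probability of $|\widetilde\theta(t)-f(t)|\le\delta$ is then at most $\delta J^s/(cL\phi_0)$, which is at most $\varepsilon/3$ for small $c_1$. The average of $\mathrm E\,MFID_\delta(\widetilde\theta;P)$ over $\zeta$ is thus at most $\varepsilon$, and some $\zeta$ gives the required law. $\square$
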